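# Multi-objective $\mathcal H_\infty$ and energy-to-peak synthesis with controllers of data-independent polynomial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear time-invariant (LTI) plant with finitely many $\mathcal H_\infty$, $\mathcal H_2$ and energy-to-peak specifications on arbitrary channels. If some stabilizing LTI controller meets them, then they are met up to a factor $1+\varepsilon$ by a controller whose order is polynomial in the plant order, the total size of the channels, and $1/\varepsilon$. The bound does not depend on the system matrices, the performance levels, or the original controller. Given the levels and an arbitrarily large bound on the Youla parameter, such a controller is obtained from one system of linear matrix inequalities of polynomial size. The order bound extends to frequency-domain robustness tests that hold with a given margin, each with its own fixed multiplier. It fails, even for first-order plants, when specifications with different fixed decay rates are mixed.

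**Keywords:** multi-objective control, controller order, linear matrix inequalities, integral quadratic constraints

## 1 Introduction

How many states does a controller need to meet several specifications at once? For a single $\mathcal H_\infty$ or energy-to-peak objective, the plant order suffices to approach the optimum. Schwenkel, Köhler, Müller, Scherer and Allgöwer [1] combine such objectives for uncertain systems described by integral quadratic constraints (IQCs). Their linear matrix inequalities (LMIs) use one Lyapunov matrix and one multiplier for all objectives. This fixes the controller order, but the loss in performance can be arbitrarily large. We show that polynomially many additional states reduce the loss to any prescribed level, uniformly over all plants.

*Contribution.* The main result is Theorem 5. Let $n$ be the plant order, and let $d$ count the entries of the controller and of the specified channels. Every collection of positive $\mathcal H_\infty$, $\mathcal H_2$ and energy-to-peak levels that is achievable by LTI control is achievable within a factor $1+\varepsilon$ at order
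$$n_K\le (nd/\varepsilon)^c,$$
where $c$ is an absolute constant. No rank conditions and no restrictions on the zeros of the plant are needed. The proof leads to LMIs in which each objective has its own Lyapunov matrix. Theorem 6 allows each objective its own fixed IQC multiplier, for frequency-domain tests with a margin. Our exponent $c$ is large, so the result is structural and does not yet give a practical design method.

*Related work on multi-objective synthesis.* Sufficient conditions with controllers of plant order were developed in [2, 3, 4]. In the Youla parameter the exact problem is convex, and finite expansions converge to its optimal value [5, 6, 7]. The required length of these expansions depends on the plant data. Exactly optimal mixed $\mathcal H_2/\mathcal H_\infty$ controllers are in general irrational [8, 9], so some tolerance is needed. Simultaneous constant-factor approximation of the two norms in one interpolation problem is treated in [10]. We know of no published data-independent order bound for the general mixed problem.

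*Related work on IQCs and approximation.* We absorb a fixed IQC multiplier [11] into the plant as in [1, 12], and our robust energy-to-peak test has the form of the robust $\mathcal H_2$ condition in [13]. Geometric clustering of poles goes back to Newman [14], and bases of maximal volume are a standard tool [15]. Pole clustering alone gives orders that grow with the range of time scales in the plant. The main new step, Theorem 2(ii), shows that all but polynomially many time scales can be skipped, although amplitude and energy scale differently with time.

*Outline.* Section 2 states the problem. Section 3 constructs a space of polynomial dimension that suffices to approximate every achievable performance. Section 4 derives the synthesis LMIs. Section 5 gives the algorithm and its robust extension, and Section 6 contains two examples.

*Notation.* Transfer functions are written in the delay variable $\lambda=\boldsymbol z^{-1}$. The unit circle is $\mathbb T$ and the closed unit disc is $\overline{\mathbb D}$. A function is *stable* if it is rational without poles in $\overline{\mathbb D}$, and *real* if its Fourier coefficients are real. We put $F^\sim(\lambda)\triangleq F(1/\bar\lambda)^*$. Euclidean and spectral norms are denoted by $|\cdot|$. Integrals and the norms $\|\cdot\|_p$ refer to normalized arc length on $\mathbb T$. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le(nd)^CY$. We write $O(Y)$ for a term of modulus $\lesssim Y$. Blocks implied by symmetry are denoted by $\star$.

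## 2 Setup and Preliminaries

We consider a real plant of order $n\ge1$,
$$
\begin{aligned}
x_{k+1}&=Ax_k+B^ww_k+B^uu_k,\\
z_k&=C^zx_k+D^{zw}w_k+D^{zu}u_k,\\
y_k&=C^yx_k+D^{yw}w_k,
\end{aligned}
$$
with $(A,B^u)$ stabilizable and $(A,C^y)$ detectable. Controllers are real, finite-dimensional, LTI and internally stabilizing. The closed loop from $w$ to $z$ is denoted by $T$.

### 2.1 Performance criteria

Let $T_1,\dots,T_\ell$ be submatrices of $T$, possibly overlapping. Given levels $\gamma_i>0$, the specifications are
$$\|T_i\|_{(i)}\le\gamma_i,\qquad i=1,\dots,\ell.\tag{1}$$
Each norm is the $\mathcal H_\infty$-norm $\|T_i\|_\infty$, the $\mathcal H_2$-norm $\|\operatorname{vec}T_i\|_2$, or the energy-to-peak gain
$$\|T_i\|_{2\to\mathrm p}=\sup_{|v|=1}\|v^\top T_i\|_2 .$$
We define
$$m\triangleq1+n_un_y,\qquad d\triangleq m+\sum_{i=1}^\ell\dim\operatorname{vec}T_i,\qquad \nu\triangleq2nm.$$

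### 2.2 The stacked closed loop

Fix an observer-based Youla parametrization [16]. The closed loops are then $T=T^{(1)}+T^{(2)}QT^{(3)}$ with $Q$ real and stable, and the controller belonging to $Q$ has order at most $n+\deg Q$. The state-feedback and observer poles give a real polynomial $D_0$ of degree at most $2n$ without zeros in $\overline{\mathbb D}$. Multiplying $T^{(1)}$ or $T^{(3)\top}\otimes T^{(2)}$ by $D_0$ gives a polynomial of degree at most $2n$.

Fix $R>0$ and let $v=(1,\operatorname{vec}Q/R)$. We form a column $\varphi=(\varphi_a,\varphi_e)$ with $d$ entries. Its *amplitude part* $\varphi_a$ consists of $v$ and of $\operatorname{vec}T_i/\gamma_i$ for the $\mathcal H_\infty$ channels. Its *energy part* $\varphi_e$ consists of the remaining $\operatorname{vec}T_i/\gamma_i$.

Then $\varphi=Fv$ for a real stable matrix $F$ whose first $m$ rows form the identity. The matrix $F_0\triangleq D_0F$ is polynomial of degree at most $2n$. Allowing complex coefficients, let
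$$\mathcal M\triangleq\{Fv\mid v\text{ stable}\}.$$
The *stacked closed loops* are exactly the real elements of $\mathcal M$ with first entry $1$. Because of the identity rows, a scalar rational multiple of an element of $\mathcal M$ belongs to $\mathcal M$ whenever it is stable.

For functions on $\mathbb T$ and $s>0$, define
$$\|\varphi\|_{\rm m}\triangleq\|\varphi_a\|_\infty+\|\varphi_e\|_2,\qquad |\varphi|_s^2\triangleq|\varphi_a|^2+s|\varphi_e|^2 .$$
These satisfy
$$\|\varphi\|_{\rm m}\le\big\||\varphi|_s\big\|_\infty+s^{-1/2}\big\||\varphi|_s\big\|_2.\tag{2}$$
The distance to $\mathcal M$ in $\|\cdot\|_{\rm m}$ is denoted by $\operatorname{dist}$. If (1) holds and $\|Q\|_\infty\le R$, then $\|\varphi\|_{\rm m}\le2\sqrt d$.

### 2.3 Two classical results

*Matrix Fejér–Riesz theorem* [17]. A matrix Laurent polynomial of degree $k$ that is positive definite on $\mathbb T$ equals $W^\sim W$, where $W$ is a polynomial of degree at most $k$ that is invertible on $\overline{\mathbb D}$.

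*Spijker's lemma* [18]. A scalar rational function $r$ of degree $k$ without poles on $\mathbb T$ satisfies $\|r'\|_1\le k\|r\|_\infty$.

## 3 Analysis of the achievable closed loops

We will replace a closed loop by an average of its values inside the disc. The averaging is finer near certain critical frequencies. Convexity preserves the specifications, and the main work is to show that the average remains close to $\mathcal M$.

### 3.1 Critical frequencies and critical scales

By the Cauchy–Binet formula,
$$\det\big(F_{0a}^\sim F_{0a}+sF_{0e}^\sim F_{0e}\big)=\sum_{l=0}^ms^lP_l(\lambda),\tag{3}$$
where the $P_l$ are real Laurent polynomials of degree at most $\nu$, nonnegative on $\mathbb T$. The set $\Omega$ of *critical frequencies* consists of $1$ and all points $z/|z|$, where $z\ne0$ is a root of a nonzero $P_l$. It is closed under conjugation, and $|\Omega|\lesssim1$. For $\zeta\in\mathbb T$ put $\vartheta(\zeta)\triangleq\min_{\omega\in\Omega}|\zeta-\omega|$.

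For $\omega\in\Omega$ we use the local variable $\sigma\triangleq1-\bar\omega\lambda$. A polynomial $d$-vector of degree at most $\nu$ has $m_0\triangleq d(\nu+1)$ coefficients with respect to the powers of $\sigma$. If coefficient $i$ multiplies $\sigma^k$, its *grade* is $g_i=2k$ in the amplitude part and $g_i=2k+1$ in the energy part.

Let $\mathcal P$ be the space of such polynomials that lie in $\mathcal M$. Let the columns of $\mathcal V$ be the coefficient vectors of a basis of $\mathcal P$. Then
$$\det\big(\mathcal V^*\operatorname{diag}(x^{g_i})\mathcal V\big)=\sum_ga_gx^g,\tag{4}$$
where $a_g$ is the sum of the squared moduli of the maximal minors of $\mathcal V$ whose rows have total grade $g$. We call $x>0$ a *critical scale* if $x=1$, or if for some $\omega$ the largest term in (4) is not unique. The maximizing exponent increases with $x$ and is at most $m_0(2\nu+1)$. Hence the number of critical scales is $\lesssim1$.

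We use parameters $\delta\in(0,1/4]$ and $M\ge1$, and we set
$$\Lambda\triangleq\delta^{-C_1m_0},\qquad L\triangleq\lceil\delta^{-7}\rceil,$$
with a sufficiently large absolute constant $C_1$. Call the numbers $1,\frac12,\frac14,\dots$ *dyadic*. Let $\mathcal H$ be the set of dyadic numbers within a factor $2^M\Lambda\delta^{-2}$ of a critical scale. Thus
$$|\mathcal H|\lesssim M+\log(1/\delta).\tag{5}$$

For $0<h\le1$ define a low-pass filter, a notch filter and an all-pass filter by
$$\kappa_{\omega,h}\triangleq\frac h{\sigma+h},\qquad b_h\triangleq\prod_{\omega\in\Omega}(1-\kappa_{\omega,h}),\qquad \mu_{\omega,h}\triangleq\frac{(1+h)\bar\omega\lambda-1}{\sigma+h}.$$
We also put $\kappa_{\omega,0}=0$ and $b_0=1$. Since $\operatorname{Re}\sigma\ge0$ on $\overline{\mathbb D}$, we have $|\sigma+x|\ge\max\{|\sigma|,x\}$ for $x>0$. Moreover, $\|1/(\sigma+x)\|_2^2\le1/x$. It follows that, on $\mathbb T$, the modulus $|b_h|$ decreases with $h$ and
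$$|b_h|\le\min\{1,\vartheta/h\},\quad |1-b_h|\lesssim h/\vartheta,\quad |b_h'|\lesssim1/h,\quad\|1-b_h\|_2\lesssim\sqrt h.\tag{6}$$

Finally, let $U\triangleq\prod_{\omega\in\Omega,\,h\in\mathcal H}\mu_{\omega,h}$, which is real, stable and all-pass. Let $\mathcal S$ be the space of real rational $d$-vectors whose poles have order at most $L+2$ and lie in
$$\{\infty\}\cup\{(1+h)\omega\mid\omega\in\Omega,\ h\in\mathcal H\}.$$

### 3.2 Terms that can be removed from a closed loop

**Theorem 1 (Factorization).** *For every $s>0$ there are a $d\times m$ polynomial matrix $N$ and a scalar polynomial $D$ without zeros in $\overline{\mathbb D}$, both of degree at most $\nu$, such that $\Theta=N/D$ satisfies $\mathcal M=\{\Theta\alpha\mid\alpha\text{ stable}\}$. Moreover, for $\zeta\in\mathbb T$, $r\in[0,1]$ and $\xi\in\mathbb C^m$,*
$$|\Theta(\zeta)\xi|_s=|\xi|,\qquad \vartheta(\zeta)\,|(\Theta(r\zeta)-\Theta(\zeta))\xi|_s\lesssim(1-r)|\xi|.$$

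*Proof.* The matrix in (3) dominates $|D_0|^2I$ on $\mathbb T$, so it has a Fejér–Riesz factorization $W^\sim W$. The choice $N=F_0\operatorname{adj}W$ and $D=\det W$ gives everything except the last estimate.

Fix $\zeta$ with $\vartheta=\vartheta(\zeta)>0$. Each nonzero $P_l$ is a constant times at most $3\nu$ factors $(\lambda-z)^{\pm1}$, with $|\zeta-z|\ge\vartheta/2$. On the disc $|\lambda-\zeta|\le\vartheta/(8\nu)$, the argument of each factor differs from its value at $\zeta$ by at most $\pi/(8\nu)$. Since $P_l(\zeta)>0$, we obtain $\operatorname{Re}P_l>0$ on this disc. Hence $D^\sim D=\sum_ls^lP_l$ has no zeros there.

On the smaller disc $|\lambda-\zeta|\le\vartheta/(16\nu^2)$, the modulus $|D|$ is therefore constant up to an absolute factor. By the maximum principle, the gain of $\Theta(\lambda)$ into $|\cdot|_s$ is at most $1$ for $|\lambda|\le1$, and at most $|\lambda^\nu D^\sim(\lambda)/D(\lambda)|$ for $|\lambda|\ge1$. It is thus at most $C$ on the smaller disc. If $r\zeta$ lies in this disc, the Schwarz lemma gives the estimate. Otherwise $1-r>\vartheta/(16\nu^2)$ and the estimate is trivial. ∎

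For a stable function $\varphi$, write $\varphi^h(\lambda)\triangleq\varphi((1-\delta h)\lambda)$. Part (i) of the next theorem concerns neighboring scales. Part (ii) crosses arbitrarily many scales at once.

**Theorem 2 (Removable terms).** *Let $\varphi\in\mathcal M$ and $\|\varphi\|_{\rm m}\le1$.*

*(i) If $0<h\le1/2$, then $\operatorname{dist}\big(|b_h|^2(\varphi^h-\varphi^{2h})\big)\lesssim\sqrt\delta$.*

*(ii) If $0\le h'<h\le1$ and $(h'/\Lambda,\Lambda h)$ contains no critical scale, then $\operatorname{dist}\big(b_{h'}(\varphi^{h'}-\varphi^h)\big)\lesssim\sqrt\delta$.*

*Proof.* Apply Theorem 1 with $s=\delta h$ and write $\varphi=\Theta\alpha$. On $\mathbb T$ we have $|\alpha|^2=|\varphi_a|^2+s|\varphi_e|^2$. The Poisson kernel at $z$ is at most $2/(1-|z|)$, so $|\alpha(z)|\le2$ for $|z|\le1-s$. For $r\in\{1-s,1-2s\}$, Theorem 1 and (6) give
$$\big|b_h(\varphi(r\,\cdot)-\Theta\,\alpha(r\,\cdot))\big|_s\lesssim s/\max\{\vartheta,h\}.$$
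The right-hand side is at most $\delta$, and its $L_2$-norm is $\lesssim s/\sqrt h$. By (2),
$$\big\|b_h(\varphi(r\,\cdot)-\Theta\,\alpha(r\,\cdot))\big\|_{\rm m}\lesssim\sqrt\delta.\tag{7}$$
In particular, $\operatorname{dist}(b_h\varphi^h)\lesssim\sqrt\delta$ for every $h\in[0,1]$.

(i) By (7), it suffices to consider $|b_h|^2\Theta Y$ with $Y=\alpha((1-s)\,\cdot)-\alpha((1-2s)\,\cdot)$. Let $Y_-$ be the sum of the principal parts of $b_h^\sim Y$ in the disc. Then $b_h\Theta(b_h^\sim Y-Y_-)\in\mathcal M$. The remainder $b_h\Theta Y_-$ has norm $\lesssim\sqrt\delta$, by (2) and Lemma 1 in the Appendix applied to each entry.

(ii) In this proof, $\Gamma$ denotes bounds of the form $\delta^{-Cm_0}$, with $C$ independent of $C_1$.

*Step 1: Reduce to one frequency.* By the consequence of (7), it suffices to treat $(b_{h'}-b_h)\varphi^h$. Telescoping the products writes $b_{h'}-b_h$ as a sum over $\omega$ of
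$$\beta\triangleq\kappa_{\omega,h}-\kappa_{\omega,h'}=\frac{(h-h')\sigma}{(\sigma+h)(\sigma+h')}$$
times stable functions bounded by $1$. We therefore fix $\omega$ and prove $\operatorname{dist}(\beta\varphi^h)\lesssim\delta$.

*Step 2: Construct nearly constant elements of $\mathcal M$.* Put $x_-=h'/\Lambda$ and $x_+=\Lambda h$. One exponent $g$ maximizes the terms of (4) throughout $(x_-,x_+)$. Choose a row set $I$ of total grade $g$ whose minor has squared modulus at least $2^{-m_0}a_g$. Let $(p^i)_{i\in I}$ be the basis of $\mathcal P$ whose coefficients indexed by $I$ form the identity matrix. By Cramer's rule, every other coefficient is a ratio of minors. Hence
$$|p^i_j|^2\le2^{m_0}x^{g_i-g_j}\qquad\text{for all }j\text{ and all }x\in(x_-,x_+).\tag{8}$$
With $k=\lfloor g_i/2\rfloor$, define
$$q_i\triangleq(\sigma+x_-)^k(1+\sigma/x_+)^{\nu-k},\qquad\psi^i\triangleq h^{k-g_i/2}\,p^i/q_i\in\mathcal M.$$
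If $h'=0$, then (8) forces all coefficients of grade below $g_i$ to vanish. Thus $\sigma^k$ divides $p^i$, and $\psi^i$ is still stable. In that case all terms below involving $x_-$ or $t_-$ are omitted.

Let $\psi^i_0\in\mathbb C^d$ consist of the coefficients of $p^i$ of grade $g_i$, multiplied by $h^{k-g_i/2}$. This constant vector lies in the amplitude part if $g_i$ is even, and in the energy part if $g_i$ is odd.

Put $t_-=x_-/|\sigma+x_-|$ and $t_+=|\sigma|/|\sigma+x_+|$. On $\overline{\mathbb D}$ we have
$$\Big|\frac{\sigma^l}{q_i}\Big|\le\begin{cases}x_-^{l-k}t_-,&l<k,\\1,&l=k,\\x_+^{l-k}t_+,&k<l\le\nu,\end{cases}\qquad\quad\Big|\frac{\sigma^k}{q_i}-1\Big|\le\nu(t_-+t_+).$$
Use (8) with $x\to x_-$ for the lower grades and with $x\to x_+$ for the higher grades. This gives
$$\begin{array}{lll}
g_i\text{ even:}&|(\psi^i-\psi_0^i)_a|\le\Gamma(t_-+t_+),&|\psi^i_e|\le\Gamma(x_-^{-1/2}t_-+x_+^{-1/2}),\\[1mm]
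g_i\text{ odd:}&\sqrt h\,|(\psi^i-\psi_0^i)_e|\le\Gamma(t_-+t_+),&\sqrt h\,|\psi^i_a|\le\Gamma(x_-^{1/2}+x_+^{1/2}t_+).
\end{array}\tag{9}$$
Furthermore,
$$|\beta|\le\frac h{|\sigma+h|},\qquad|\beta|t_-\le\frac{x_-}{|\sigma+h'|},\qquad|\beta|t_+\le\frac h{|\sigma+x_+|}.$$
These three functions have suprema at most $1$, $1/\Lambda$, $1/\Lambda$, and $L_2$-norms at most $\sqrt h$, $x_-/\sqrt{h'}$, $h/\sqrt{x_+}$. Inserting these bounds into (9) yields
$$\|\beta(\psi^i-\psi_0^i)\|_{\rm m}\le\Gamma\Lambda^{-1/2}.\tag{10}$$

*Step 3: Locate the values of $\varphi^h$.* Fix $\zeta\in\mathbb T$ on the arc $|\sigma|\le h/\delta$, and let $z=(1-s)\zeta$. Then $\delta h\le|\sigma(z)|\le2h/\delta$. By (9),
$$|\psi^i(z)-\psi_0^i|_h\le\Gamma\Lambda^{-1/2}.$$
The polynomial $p\triangleq N\alpha(z)/D(z)$ belongs to $\mathcal P$ and satisfies $p(z)=\varphi(z)$. The zeros of $D$ have distance at least $s$ from $z$. Therefore $|p(\lambda)|_s\le2|D(\lambda)/D(z)|\le2(3/2)^\nu$ for $|\lambda-z|\le s/2$.

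Enlarging this radius by the factor $6/\delta^2$ covers the disc $|\sigma|\le h$ and multiplies the bound by at most $(6/\delta^2)^\nu$. Cauchy's estimate now gives $|p_i|h^{g_i/2}\le\Gamma$. Also $|q_i(z)|\le h^k(3/\delta)^\nu$.

Let $E$ be the matrix with columns $\psi_0^i$. Evaluating $p=\sum_{i\in I}p_ip^i$ at $z$, we find a vector $\xi$ such that
$$|\xi|\le\Gamma,\qquad|\varphi^h(\zeta)-E\xi|_h\le\Gamma\Lambda^{-1/2}.\tag{11}$$

*Step 4: Replace the constants by elements of $\mathcal M$.* Fix one $\Gamma$ for (10) and (11), and equip $\mathbb C^d$ with $|\cdot|_h$. Let $\Pi$ be the orthogonal projection onto the left singular vectors of $E$ with singular values at least $\delta/\Gamma$. Then $\Pi=EE^\sharp$ for a matrix $E^\sharp$ of gain at most $\Gamma/\delta$. Each column of $E$ lies in only one of the two parts. Hence $\Pi$ acts on the parts separately, and $I-\Pi$ does not increase $\|\cdot\|_{\rm m}$.

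On the arc of Step 3, inequality (11) gives $|(I-\Pi)\varphi^h|_h\le\delta+\Gamma\Lambda^{-1/2}$. Outside the arc, $|\beta|\le\delta$. Thus
$$\|\beta(I-\Pi)\varphi^h\|_{\rm m}\le3\delta+2\Gamma\Lambda^{-1/2}.$$
The function $E^\sharp\varphi^h$ is stable and bounded by $2\Gamma\delta^{-3/2}$. In $\beta E(E^\sharp\varphi^h)$, replace each column $\psi_0^i$ of $E$ by $\psi^i$. The result lies in $\mathcal M$. By (10), the change has norm at most $2m_0\Gamma^2\delta^{-3/2}\Lambda^{-1/2}$. For sufficiently large $C_1$, both errors are at most $C\delta$. ∎

### 3.3 Approximation in a fixed space

We call $f(a,e)\ge0$ an *energy density* for $\varphi$ if it has the following two properties:

- It is continuous and jointly convex, for all $e$ and for $a$ in a compact convex set containing $\varphi_a(\overline{\mathbb D})$.
- For each such $a$, the function $\sqrt{f(a,\cdot)}$ is a seminorm bounded by $|\cdot|$.

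An example is $f(a,e)=|Ve|^2$ with $|V|\le1$.

**Theorem 3 (Approximation).** *For every $\eta\in(0,1)$, the parameters $M$ and $\delta$ can be chosen, depending only on $n,d,\eta$, such that $\dim\mathcal S+\deg U\le(nd/\eta)^C$ and the following holds. For each stacked closed loop $\varphi$ with $\|\varphi\|_{\rm m}\le2\sqrt d$, there is a real function $\tilde\varphi$ on $\mathbb T$ such that*

*(i) its values lie in the convex hull of $\varphi(\overline{\mathbb D})$;*

*(ii) $\big(\int f(\tilde\varphi)\big)^{1/2}\le\big(\int f(\varphi)\big)^{1/2}+\eta$ for every energy density $f$;*

*(iii) $\|\hat\varphi-\tilde\varphi\|_{\rm m}\le\eta$ for some stacked closed loop $\hat\varphi$;*

*(iv) $\|S-U\tilde\varphi\|_{\rm m}\le\eta$ for some $S\in\mathcal S$.*

*Proof. Step 1: Select chains of scales.* For $l=1,\dots,M$, take the dyadic numbers within a factor $2^l\Lambda$ of a critical scale. Whenever two consecutive ones $h>h'$ satisfy $h'>\delta^2h$, add all dyadic numbers between them. This gives a chain
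$$1=h_0>\dots>h_J>h_{J+1}\triangleq0$$
whose positive elements belong to $\mathcal H$. Each step is either *short*, with $h_{j+1}=h_j/2$, or *long*, with $h_{j+1}\le\delta^2h_j$. The long steps have three properties.

- They satisfy the hypothesis of Theorem 2(ii). Otherwise a critical scale would be within a factor $2\Lambda$ of an omitted dyadic number.
- Their number in one chain is at most the number of critical scales.
- A number $h>0$ is the lower end of a long step in at most one chain. Indeed, if $h$ is within a factor $2^l\Lambda$ of a critical scale, then $2h$ belongs to all later chains.

*Step 2: Average.* For one chain, put $c_0=0$, $c_j=|b_{h_j}|^2$ for $j\ge1$, and $\chi_j=c_{j+1}-c_j$. Then $\chi_j\ge0$ and $\sum_{j=0}^J\chi_j=1$. With $X_j=\varphi^{h_j}-\varphi^{h_{j-1}}$, summation by parts gives
$$\sum_{j=0}^J\chi_j\varphi^{h_j}\;=\;\varphi-\sum_{j=1}^{J+1}c_jX_j\;=\;\varphi^{h_0}+\sum_{j=1}^J(1-c_j)X_j.\tag{12}$$
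Let $\tilde\varphi$ be the mean of (12) over the $M$ chains. The first expression proves (i). Lemma 2 and convexity prove (ii) with error $\lesssim|\mathcal H|\sqrt\delta$.

*Step 3: Estimate the distance to $\mathcal M$.* Apply Theorem 2 to the second expression in (12). For a long step with lower end $h>0$, this requires replacing $|b_h|^2$ by $b_h$. By (6),
$$\sum_{h\text{ dyadic}}\big||b_h|^2-b_h\big|\lesssim\sum_{h\text{ dyadic}}\min\{\vartheta/h,h/\vartheta\}\le C.$$
Each $h$ occurs in at most one chain. The replacements therefore change the amplitude part of the mean by $\lesssim1/M$.

They change the energy part pointwise by $\lesssim M^{-1}(\sum|X_{j,e}|^2)^{1/2}$, where the sum runs over the long steps of all chains. This sum has $\lesssim M$ terms, each with integral $\lesssim1$. Consequently,
$$\operatorname{dist}(\tilde\varphi)\lesssim|\mathcal H|\sqrt\delta+M^{-1/2}.\tag{13}$$

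*Step 4: Make the average rational.* We use the third expression in (12). Telescoping $1-b_h$ in
$$1-|b_h|^2=(1-b_h)+b_h(1-b_h^\sim)$$
gives $1-|b_h|^2=\sum_\omega r_\omega$ with $|r_\omega|\le2|\kappa_{\omega,h}|$ on $\mathbb T$. Each $r_\omega$ is rational, with at most simple poles, located at points $(1+h)^{\pm1}\omega'$ with $\omega'\in\Omega$.

For $s=\delta h_j$ we have $|\varphi(z)|_s\lesssim1$ when $|z|\le1-s/2$. Hence $|X_j|_s\lesssim1$ and $|X_j'|_s\lesssim1/s$ on $\mathbb T$. In each product $r_\omega X_j$, replace $X_j$ by the polynomial in $\mu_{\omega,h_j}$ given by Lemma 3. Replace $\varphi^{h_0}$ by its Taylor polynomial of degree $L$, with error $\lesssim(1-\delta)^L/\delta$.

The total error is $\lesssim|\mathcal H|\sqrt\delta$. Multiplication by $U$ cancels the poles inside the disc and leaves only poles that are allowed in $\mathcal S$.

*Step 5: Choose the parameters.* Take $M=\lceil(nd)^C/\eta^2\rceil$ and then $\delta=(\eta/(ndM))^C$, with sufficiently large constants. By (5), all errors are at most $\eta/(100d)$, and the stated dimension bound holds.

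The first entry of $\tilde\varphi$ is $1$. The element of $\mathcal M$ supplied by (13) thus has first entry close to $1$ on $\mathbb T$, and hence on $\overline{\mathbb D}$. Dividing by this entry gives (iii), except that the coefficients may be complex. Finally, average the approximants in (iii) and (iv) with the functions obtained by conjugating their coefficients. This makes them real and does not increase the errors. ∎

## 4 Synthesis

The function $S$ of Theorem 3 has low order and nearly satisfies (1), but it need not correspond to a controller. We recover one by making the mismatch $S-UF(1,q)$ small, where $q=\operatorname{vec}Q/R$.

Stacking has given the mismatch a single scalar input. It is the transfer function from $\tilde w$ to $(\tilde z_a,\tilde z_e)$ obtained by setting $\tilde u=q\tilde w$ in a system
$$\xi_{k+1}=\mathcal A\xi_k+\mathcal B_1\tilde w_k+\mathcal B_2\tilde u_k,\qquad\tilde z_j=\mathcal C_j\xi+\mathcal D_{j1}\tilde w+\mathcal D_{j2}\tilde u,\quad j\in\{a,e\}.$$
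We realize the entries of $S$ in observer form with their fixed common denominator. Then $\mathcal A$ is Schur stable, and only $\mathcal B_1$ and $\mathcal D_{j1}$ depend on $S$, both affinely.

For $\tau>0$, consider
$$\begin{pmatrix}\mathcal Y&0&\star&\star\\0&1&\star&\star\\\mathcal A\mathcal Y+\mathcal B_2V&\mathcal B_1+\mathcal B_2V_0&\mathcal Y&0\\\mathcal C_a\mathcal Y+\mathcal D_{a2}V&\mathcal D_{a1}+\mathcal D_{a2}V_0&0&4\tau^2I\end{pmatrix}\succ0,\tag{14}$$
$$\begin{pmatrix}\mathcal Y&0&\star\\0&1&\star\\\mathcal C_e\mathcal Y+\mathcal D_{e2}V&\mathcal D_{e1}+\mathcal D_{e2}V_0&\mathcal W\end{pmatrix}\succ0,\qquad\operatorname{tr}\mathcal W<4\tau^2.\tag{15}$$
These are LMIs jointly in $(S,\mathcal Y,V,V_0,\mathcal W)$. They use a common Lyapunov matrix, but here this costs only a constant factor. The elimination of the controller state in the following proof is the argument of [3].

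**Theorem 4 (Mismatch).** *Fix $S\in\mathcal S$.*

*(i) If (14) and (15) hold, then $\tilde u=V\mathcal Y^{-1}\xi+V_0\tilde w$ defines a stable $q$ of order at most $\dim\xi$. The amplitude part of the resulting mismatch has $\mathcal H_\infty$-norm below $2\tau$, and its energy part has $\mathcal H_2$-norm below $2\tau$.*

*(ii) If $\|S-U\hat\varphi\|_{\rm m}\le\tau$ for some stacked closed loop $\hat\varphi$, then (14) and (15) are feasible.*

*Proof.* (i) By a Schur complement, (14) is the strict dissipation inequality
$$\xi_+^\top\mathcal Y^{-1}\xi_++|\tilde z_a|^2/(4\tau^2)<\xi^\top\mathcal Y^{-1}\xi+\tilde w^2\tag{16}$$
for $(\xi,\tilde w)\neq0$. It implies stability and the first bound. It also implies that $\mathcal Y$ dominates the closed-loop controllability Gramian. Then (15) gives the second bound.

(ii) Adjoin the state of the parameter $q$ belonging to $\hat\varphi$. The bounded real lemma gives a storage matrix $\mathcal P_1\succ0$ for the enlarged system that satisfies (16) with $2\tau^2$ in place of $4\tau^2$.

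Let $\mathcal P_2^{-1}$ be a strict solution of the controllability Lyapunov inequality, sufficiently close to the Gramian. Then $\mathcal P_2$ satisfies (16) without the output term. If $(\hat{\mathcal C},\hat{\mathcal D})$ are the matrices of the energy output, we also have
$$\operatorname{tr}(\hat{\mathcal C}\mathcal P_2^{-1}\hat{\mathcal C}^\top)+|\hat{\mathcal D}|^2<2\tau^2.$$
The mean $\hat{\mathcal P}=(\mathcal P_1+\mathcal P_2)/2$ satisfies (16). Since $\hat{\mathcal P}^{-1}\preceq2\mathcal P_2^{-1}$, it also satisfies the trace inequality with $4\tau^2$.

Minimize this storage function over the adjoined state. The minimum has the form $\xi^\top\mathcal Y^{-1}\xi$ and is attained at an enlarged state $\mathcal J\xi$, where $\mathcal J\mathcal Y\mathcal J^\top\preceq\hat{\mathcal P}^{-1}$. Evaluating the output equation of $q$ at $\mathcal J\xi$ gives a static law in $(\xi,\tilde w)$. This law satisfies (16) and the trace bound, which are (14) and (15). ∎

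Let $S_i$ be the matrix formed by the entries of $S$ that correspond to $T_i/\gamma_i$. We impose
$$\|S_i\|_{(i)}<1+3\eta,\qquad i=1,\dots,\ell.\tag{17}$$
Each $S_i$ has a realization with fixed state and output matrices, whose input and feedthrough matrices are linear in $S$. Each condition in (17) is therefore equivalent to standard LMIs with its own Lyapunov matrix [4, 7].

**Theorem 5 (Synthesis).** *There is an absolute constant $c$ with the following property. Let $\varepsilon\in(0,1)$ and $R>0$. Put $\eta=\varepsilon/7$ and $\tau=2\eta$, and take $\mathcal S$ and $U$ from Theorem 3. The LMI problem (14), (15), (17) has size at most $(nd/\varepsilon)^c$, and:*

*(i) It is feasible if a controller of any order with $\|Q\|_\infty\le R$ satisfies (1).*

*(ii) Every solution gives a controller of order at most $(nd/\varepsilon)^c$ with $\|T_i\|_{(i)}<(1+\varepsilon)\gamma_i$ for all $i$.*

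*In particular, whenever (1) is achievable, it is achievable up to the factor $1+\varepsilon$ at order at most $(nd/\varepsilon)^c$.*

*Proof.* (i) Apply Theorem 3 to the given closed loop. Part (i) of that theorem and the maximum principle bound the $\mathcal H_\infty$ blocks of $\tilde\varphi$ by $1$.

For an $\mathcal H_2$ block, let $f$ be its squared Frobenius norm. For an energy-to-peak block, let $f$ be the squared length of $v^\top$ times the block, for each unit vector $v$. Part (ii) then bounds these blocks by $1+\eta$.

By part (iv), $\|S_i\|_{(i)}\le1+2\eta$, since the scalar all-pass factor $U$ changes none of the norms. Thus (17) holds. Parts (iii) and (iv) give $\|S-U\hat\varphi\|_{\rm m}\le\tau$, so Theorem 4(ii) applies.

(ii) By Theorem 4(i) and the triangle inequality,
$$\|T_i\|_{(i)}/\gamma_i<1+3\eta+2\tau=1+\varepsilon.$$
The matrix $Q$ has order at most $n_y\dim\xi$. The bounds on the controller order and the LMI size follow from Theorem 3.

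Neither bound involves $R$. The last assertion follows by choosing $R$ sufficiently large. ∎

## 5 Algorithm and design with individual multipliers

**Algorithm 1.** *Given the plant, the channels, the levels $\gamma_i$, and the numbers $R$ and $\varepsilon$:*

1. Form $F$ from a Youla parametrization.
2. Compute the critical frequencies from (3) and the critical scales from (4).
3. Form $U$ and $\mathcal S$, and solve (14), (15), (17).
4. If the LMIs are feasible, return the controller from Theorem 4(i). Otherwise, no controller with $\|Q\|_\infty\le R$ satisfies (1).

We now add an uncertainty $p=\Delta(q)$, where $p$ and $q$ denote the signals of the uncertainty channel. For each objective, fix a multiplier of the form
$$\hat\Psi^\sim\operatorname{diag}(I,-I)\hat\Psi,\qquad\hat\Psi=\begin{pmatrix}\hat\Psi_{11}&\hat\Psi_{12}\\0&\hat\Psi_{22}\end{pmatrix},$$
with $\hat\Psi$ and $\hat\Psi_{22}^{-1}$ real and stable. Such factorizations are constructed in [1, Section 4.1]. With $(s_1,s_2)=\hat\Psi(q,p)$, the IQC states that $\|s_2\|_2\le\|s_1\|_2$ for square-summable signals.

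For objective $i$, use its own multiplier and let $\xi=(s_2,\sqrt{\gamma_i}\,w_{(i)})$. Let $H_i$ and $Z_i$ be the nominal closed-loop maps from $\xi$ to $s_1$ and to $z_{(i)}/\sqrt{\gamma_i}$. We consider the two tests
$$\Big\|\begin{pmatrix}H_i\\Z_i\end{pmatrix}\Big\|_\infty<1,\tag{18}$$
$$\|H_i\|_\infty<1,\qquad\int Z_i(I-H_i^*H_i)^{-1}Z_i^*\prec I.\tag{19}$$
Under the usual well-posedness and homotopy hypotheses, either test gives robust stability by the IQC theorem [11, 19]. Moreover, the IQC implies $\|\xi\|_2^2-\|H_i\xi\|_2^2\le\gamma_i\|w_{(i)}\|_2^2$. Hence (18) bounds the robust $\ell_2$-gain by $\gamma_i$. By the Cauchy–Schwarz inequality, (19) bounds the robust energy-to-peak gain by $\gamma_i$.

We say that a test holds *with margin* $\theta\in(0,1)$ if it remains true when its right-hand sides are multiplied by $1-\theta$.

All $H_i$ and $Z_i$ are channels of one augmented plant. To form it, feed the sum of the signals $\hat\Psi_{22}^{-1}s_2$ into $p$, and attach the output filter of each multiplier. The added filters are stable, so the stabilizing controllers are unchanged. In the next theorem, $n$ and $d$ refer to this plant and these channels.

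**Theorem 6 (Individual multipliers).** *Suppose that some controller passes finitely many tests of the forms (18) and (19) with margin $\theta$, each with its own fixed multiplier. Then a controller of order at most $(nd/\theta)^{C}$ passes all of them. If all tests have the form (18), Algorithm 1 finds such a controller for sufficiently large $R$.*

*Proof.* If all tests have the form (18), apply Theorem 5 with levels $1-\theta$ and $\varepsilon=\theta$.

In general, put the matrices in (18) and the $H_i$ in (19) into the amplitude part. Put the $Z_i$ in (19) into the energy part, noting that $\|Z_i\|_{2\to\mathrm p}\le1$. Use level $1$ for all channels and a sufficiently large $R$. Take $\tilde\varphi$ and $S$ from Theorem 3, and apply Theorem 4 to this fixed $S$ with $\tau=2\eta$. We obtain a controller of order at most $(nd/\eta)^C$ whose stacked closed loop is within $9\eta$ of $\tilde\varphi$. It satisfies all the $\mathcal H_\infty$ inequalities if $9\eta<\theta$.

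For a real unit vector $v$ and $|H|\le1-\theta$, define
$$f(H,Z)\triangleq\theta\,v^\top Z(I-H^*H)^{-1}Z^*v=\theta\sup_\xi\big\{2\operatorname{Re}(v^\top Z\xi)-|\xi|^2+|H\xi|^2\big\}.$$
The second expression shows joint convexity, and $I-H^*H\succeq\theta I$. Hence $f$ is an energy density. By Theorem 3(ii), the integral in (19), evaluated at $\tilde\varphi$, is at most $(\sqrt{1-\theta}+\eta/\sqrt\theta)^2I$.

Changing $H$ by at most $9\eta<\theta$ preserves $I-H^*H$ from below up to the factor $1-18\eta/\theta$. The integral for the new controller is therefore at most
$$\frac{(\sqrt{1-\theta}+10\eta/\sqrt\theta)^2}{1-18\eta/\theta}\,I.$$
For $\eta=\theta^2/100$, this is smaller than $I$. ∎

*Remark 1 (Scope).* Theorem 6 does not optimize the multipliers. Test (19) is not the terminal-cost energy-to-peak test of [1], which we do not cover. We bound the number and size of the LMIs, but make no claim about their conditioning or bit complexity.

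*Remark 2 (Decay rates).* The loop transformation $\lambda\mapsto\lambda/\rho$ used in [1] preserves orders. Theorems 5 and 6 thus remain valid when internal stability and all specifications are imposed with one common rate $\rho$. Example 2 shows that different rates cannot be allowed.

## 6 Examples

**Example 1 (A common Lyapunov matrix).** Let
$$x_{1,k+1}=w_{1,k},\qquad x_{2,k+1}=w_{2,k},\qquad z_1=x_2,\qquad z_2=x_1,$$
with $y=0$ and an input $u$ that has no effect. The channels $w_1\to z_1$ and $w_2\to z_2$ vanish, so all positive levels are achievable.

Suppose that one nonnegative quadratic storage function $\mathcal V_0$ certifies both $\mathcal H_\infty$ bounds, with supply rates $\gamma_iw_i^2-z_i^2/\gamma_i$. Driving the state from $0$ to the unit vector $e_1$ in the first channel gives $\mathcal V_0(e_1)\le\gamma_1$. Releasing it from $e_1$ in the second channel gives $\mathcal V_0(e_1)\ge1/\gamma_2$. Hence $\gamma_1\gamma_2\ge1$, whatever the controller order. A common Lyapunov matrix for the original channels therefore admits no multiplicative guarantee.

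**Example 2 (Two decay rates).** For a fixed $\rho<1$, the nominal peak-to-peak LMIs of [1] require stability at rate $\rho$. Their bound agrees with $\|T(\cdot/\rho)\|_{2\to\mathrm p}$ up to factors depending only on $\rho$. We combine this criterion with the ordinary $\mathcal H_\infty$-norm.

Let $\rho=1/4$. For an integer $t\ge1$, take the first-order plant
$$z=2^tw+(\lambda-2)u,\qquad y=w.$$
The polynomial controller $(\lambda^t-2^t)/(\lambda-2)$ gives $T=\lambda^t$. Thus $\|T\|_\infty=1$ and $\|T(4\,\cdot)\|_2=4^t$.

Suppose that a controller of order $n_K$ is stabilizing at rate $\rho$ and meets both levels up to a factor $\Gamma$. It has no pole at $\lambda=2$, so its closed loop $T=\sum_k\tau_k\lambda^k$ satisfies $\sum_k\tau_k2^{k-t}=1$. The two specifications and Spijker's lemma give
$$|\tau_k|\le\Gamma,\qquad|\tau_k|\le\Gamma4^{t-k},\qquad k|\tau_k|\le\Gamma(n_K+1).$$
Put $x=2(n_K+1)/t$ and split the sum at $k=t/2$. Then
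$$1\le\Gamma\Big(2^{1-t/2}+\sum_{j\in\mathbb Z}\min\{x2^j,2^{-j}\}\Big)\le\Gamma\big(2^{1-t/2}+4\sqrt x\big).$$
For every fixed $n_K$, the loss $\Gamma$ tends to infinity with $t$. With two different fixed rates, no data-independent order guarantees any constant factor.

## 7 Conclusion

For finitely many $\mathcal H_\infty$, $\mathcal H_2$ and energy-to-peak specifications, the order needed to approach any point achievable by LTI control is bounded by a polynomial in the dimensions and the inverse accuracy alone. The same holds for frequency-domain IQC tests with fixed individual multipliers and a margin. It remains open to find the smallest exponent, and to cover IQC tests with terminal cost.

## Appendix: Technical Lemmas

**Lemma 1.** *Let $0<h\le1$ and $s=\delta h$. Let $\alpha$ be scalar and stable, with $|\alpha(z)|\le2$ for $|z|\le1-s$. Put $Y=\alpha((1-s)\,\cdot)-\alpha((1-2s)\,\cdot)$. The sum $Y_-$ of the principal parts of $b_h^\sim Y$ in the disc satisfies*
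$$\|Y_-\|_\infty+s^{-1/2}\|Y_-\|_2\lesssim\sqrt\delta.$$

*Proof.* The function $Y_-$ lies in the span of $1/(\lambda-\omega/(1+h))$, $\omega\in\Omega$. The squared moduli of the Takenaka–Malmquist orthonormal basis of this span are Poisson kernels, each at most $3/h$. Hence
$$\|Y_-\|_\infty^2\le3|\Omega|\,\|Y_-\|_2^2/h.$$
Next, $Y=\lambda Y_0'$, where $Y_0(\lambda)=\int_{1-2s}^{1-s}\alpha(r\lambda)\,dr/r$ satisfies $\|Y_0\|_\infty\le4s$. Integration by parts and Spijker's lemma give
$$\|Y_-\|_2^2=\langle Y,b_hY_-\rangle\le4s\|(b_hY_-)'\|_1\le8s|\Omega|\,\|Y_-\|_\infty.$$
Together these inequalities yield $\|Y_-\|_2\lesssim s/\sqrt h$ and $\|Y_-\|_\infty\lesssim s/h$. ∎

**Lemma 2.** *For a chain as in the proof of Theorem 3 and an energy density $f$,*
$$\Big(\int f\big(\textstyle\sum_j\chi_j\varphi^{h_j}\big)\Big)^{1/2}\le\Big(\int f(\varphi)\Big)^{1/2}+O(|\mathcal H|\sqrt\delta).$$

*Proof.* Let $\mathsf P_j$ denote convolution with the Poisson kernel of radius $1-\delta h_j$, so that $\varphi^{h_j}=\mathsf P_j\varphi$. Put $t_j=1$ if the step from $h_j$ to $h_{j+1}$ is short, and $t_j=c_{j+1}$ if it is long.

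The kernel has $L_2$-norm at most $\sqrt{2/(\delta h_j)}$. For a long step, Young's inequality and (6) therefore give
$$\|\mathsf P_j((1-t_j)\varphi_e)\|_2\lesssim\sqrt{h_{j+1}/(\delta h_j)}\le\sqrt\delta.$$
By the seminorm property, we may replace each $\mathsf P_j\varphi_e$ by $\mathsf P_j(t_j\varphi_e)$ within the stated error. After this replacement, Jensen's inequality and the symmetry of $\mathsf P_j$ bound the integral by
$$\int f(\varphi)\sum_jt_j^2\,\mathsf P_j\chi_j .$$
Since $\sum_j\chi_j=1$ and $\int f(\varphi)\le4d$, it suffices to prove $t_j^2\mathsf P_j\chi_j\le\chi_j+O(\sqrt\delta)$.

The moment of order $1/2$ of the kernel is at most $C\sqrt{\delta h_j}$. Thus $\mathsf P_j$ changes a function with values in $[0,1]$ and Lipschitz constant $\lesssim1/h_j$ by $O(\sqrt\delta)$. By (6), this applies to $c_j$, and also to $c_{j+1}$ if the step is short. This settles the short steps. For a long step,
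$$t_j^2\,\mathsf P_j\chi_j\le c_{j+1}\mathsf P_j(1-c_j)=\chi_j+c_j(1-c_{j+1})+O(\sqrt\delta).$$
Finally, (6) gives $c_j(1-c_{j+1})\lesssim h_{j+1}/h_j\le\delta^2$. ∎

**Lemma 3.** *Let $0<h\le1$ and $s=\delta h$. Let $X$ be stable, with $|X|_s\le1$ and $|X'|_s\le1/s$ on $\mathbb T$. There is a polynomial $\tilde X$ in $\mu_{\omega,h}$ of degree at most $L$ such that*
$$\|\kappa_{\omega,h}(X-\tilde X)\|_{\rm m}\le C\sqrt\delta.$$

*Proof.* We drop the indices. The map $\mu$ is an automorphism of the disc. We have
$$\kappa=\frac{1+h+\mu}{2+h},\qquad|\mu'|\ge|\kappa|^2/h\quad\text{on }\mathbb T.$$
As a function of $\mu$, the derivative of $X$ thus has $|\cdot|_s$-norm at most $1/(\delta|\kappa|^2)$ on $\mathbb T$. Let $\tilde X$ be the Fejér mean of degree $L$ of $X$ in the variable $\mu$.

Consider a point where $|\kappa|\ge\delta^2$. Within angular distance $\delta^6$ of it, measured in $\mu$, the function $X$ varies by at most $C\delta$. Outside this range, the Fejér kernel has mass at most $C/(L\delta^6)\le C\delta$. Hence $|X-\tilde X|_s\le C\delta$ at that point. At all other points, $|X-\tilde X|_s\le2$. Consequently,
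$$|\kappa(X-\tilde X)|_s\le C\delta|\kappa|+2\min\{|\kappa|,\delta^2\}.$$
The set $\{|\kappa|>t\}$ has measure at most $Ch/t$. The right-hand side therefore has supremum at most $C\delta$ and $L_2$-norm at most $C\delta\sqrt h$. The claim follows from (2). ∎
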